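\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\F}{\mathrm F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Gaussian Recovery in Elliptical Spectral Models:\\
Sharp Equivalence Thresholds and a Universal Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elliptical observation window of length $N$ with Toeplitz covariance recovers the Gaussian Fisher metric on spectral shapes exactly when the Fisher information $J_N$ of its log-radius is $o(N^2)$. This paper determines what that recovery means for inference. We first give a necessary and sufficient condition, valid for arbitrary radial laws, for asymptotic equivalence with the Gaussian model in the sense of Le Cam. In terms of Fisher information, the sharp threshold is $J_N=o(N^2/m_N)$, where $m_N$ is an effective dimension of the class of spectra. For log-spectra of Sobolev smoothness $s>1/4$ it reads $J_N=o(N^{8s/(4s+1)})$. Student's $t$ and K-distributed processes are equivalent to the Gaussian process if and only if $s>1/4$.

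We then consider estimation in the spectral-shape Fisher--Rao distance. For $s>1/2$, the asymptotic minimax risk, including its constant, is the same for every radial law. Thus, a Gaussian shape coefficient does not imply a Gaussian experiment, and a larger coefficient does not reduce the estimation risk.
\end{abstract}

\section{Introduction}

The spectral shape of a stationary process is its power spectrum modulo a positive factor. Yang, Li and Yu \cite{YLY} studied the Fisher geometry of spectral shapes when a window of $N$ samples has a proper complex elliptical distribution. The shape metric is then the Gaussian one multiplied by
\begin{equation}
c_N=\frac{N}{N+1}+\frac{J_N}{N(N+1)},
\label{eq:cN}
\end{equation}
where $J_N$ is the location Fisher information of the log-radius. The Gaussian limit, namely the $L^2$ geometry of centered log-spectra, is therefore recovered if and only if $J_N=o(N^2)$. They verified this condition for common-scale Gaussian mixtures and exhibited a log-normal radial model with $c_N\to1+\kappa$. Fisher information rates of such mixtures are also computed in \cite{DAF}.

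Fisher information governs inference when many independent copies of an observation are available. Here there is a single window, and hence a single radius. This leaves a basic question open: when is the elliptical model statistically the same as the Gaussian model, and does a coefficient larger than one allow the spectral shape to be estimated more accurately?

The first part of this paper answers the question for all bounded decision problems at once, using the Le Cam distance \cite{LCY}. For real Gaussian time series with smoothness above $1/2$, Golubev, Nussbaum and Zhou \cite{GNZ} proved equivalence with independent frequency-domain observations. Carter \cite{Carter} treated Gaussian regression with unknown variance. We instead vary the radial law, on which we impose no regularity, and we allow smoothness down to $1/4$. The deciding effect is of second order. At fixed determinant, a shape at small distance $\epsilon$ from white noise raises the mean window energy by a relative amount of order $\epsilon^2$. A concentrated radius can reveal this change even though it contributes almost nothing to \eqref{eq:cN}.

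The resulting scale, $N^{-4s/(4s+1)}$ for Sobolev classes, is familiar from nonparametric testing \cite{IS,BZ} and from second-order variance estimation in regression \cite{HM}. Our lower bound uses the random-sign priors of the testing literature. Our upper bound uses an innovation-variance estimator of the type introduced by Hannan and Nicholls \cite{HN} for rough spectra, and a circulant comparison in the manner of \cite{GNZ} for smooth spectra.

The second part concerns estimation. Sharp minimax constants go back to Pinsker \cite{Pinsker} and, for Gaussian spectra, to Efroimovich and Pinsker \cite{EP}. The van Trees inequality \cite{GL} gives a lower bound that weakens as $c_N$ grows and gives nothing for a deterministic radius. We remove this dependence by integrating by parts along the level sets of the Mahalanobis radius. Projection onto tangent directions is standard for Cram\'er--Rao bounds under a fixed constraint \cite{GH}. In our setting the constraint depends on the data.

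Three results are obtained.
\begin{itemize}
\item We characterize the radial laws for which the elliptical and Gaussian experiments are asymptotically equivalent. The condition $J_N=o(N^2)$ guarantees equivalence on the finite-dimensional classes considered here and on none of the infinite-dimensional ones.
\item For common-scale mixtures with an absolutely continuous scale, we show that equivalence on Sobolev classes holds exactly above smoothness $1/4$.
\item We find the sharp minimax risk in the spectral-shape distance and prove that it does not depend on the radial law.
\end{itemize}

Section~2 defines the experiments. Section~3 constructs estimators of the Mahalanobis radius, and Section~4 derives the equivalence criterion. Section~5 treats minimax estimation, and Section~6 concludes.

\section{Spectral Shapes and Elliptical Experiments}

\subsection{Spectral-Shape Classes}

For a function $f$ on the frequency torus, let $f_k$ be its Fourier coefficients and $\|f\|_p$ its norms with respect to $d\omega/2\pi$. Let $T_N(f)=[f_{j-l}]_{j,l=0}^{N-1}$. We represent a spectral shape by its centered log-spectrum $u$, so that the shape distance of \cite{YLY} is
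\[
d_{\mathrm{FR,shape}}(e^u,e^{u'})=\|u-u'\|_2 .
\]
The shape matrix and the squared Mahalanobis radius are
\[
C_N(u)=\frac{T_N(e^u)}{(\det T_N(e^u))^{1/N}},
\qquad
q_u(y)=y^H C_N(u)^{-1}y .
\]

Fix $M>0$ and a nondecreasing sequence $a_k\in(0,\infty]$ with $a_1<\infty$. The parameter space is
\[
\Theta=\Big\{u\in C(\mathbb T;\mathbb R):\ u_0=0,\ \ \|u\|_\infty\le M,\ \ \sum_{k\ne0}a_{|k|}^2|u_k|^2\le1\Big\},
\]
where $a_k=\infty$ forces $u_{\pm k}=0$. The choice $a_k=k^s/L$ gives the Sobolev class $\Theta_s$. We call $\Theta$ \emph{smooth} if $\inf_k a_k/k^{s_0}>0$ for some $s_0\in(1/2,1)$, and \emph{rough} if $\Theta=\Theta_s$ with $1/4\le s\le1/2$. Unless stated otherwise, $\Theta$ is of one of these two types.

Define the effective dimension and the associated radial scale by
\begin{equation}
\boxed{\;
m_N=\max\{m\in\mathbb N:\ m\le N/8,\ \ m\,a_m^4\le N^2\},
\qquad
r_N=\frac{\sqrt{m_N}}{N}.\;}
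\label{eq:mN}
\end{equation}
For $\Theta_s$ we have $m_N\asymp N^{2/(4s+1)}$ and $r_N\asymp N^{-4s/(4s+1)}$. In all cases except $\Theta_{1/4}$ we have $m_N=o(N)$.

Throughout, $N$ is sufficiently large. The constants in $\lesssim$ and $\asymp$ may depend on $\Theta$ and on fixed auxiliary numbers such as moment orders, but never on $N$, $u$ or the radial law. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{L^p}$ for norms of random variables.

\subsection{Elliptical and Angular Experiments}

Let $\nu_N$ be any probability measure on $\mathbb R$. The elliptical experiment $\mathcal E_N$ observes
\[
y=e^{\xi/2}\,C_N(u)^{1/2}v,\qquad u\in\Theta,
\]
where $v$ is uniform on the unit sphere of $\mathbb C^N$ and the log-radius $\xi=\log q_u(y)\sim\nu_N$ is independent of $v$. A fixed or random global scale is absorbed into $\nu_N$. The Gaussian experiment $\mathcal G_N$ is the case $e^\xi\sim\operatorname{Gamma}(N,1)$, for which $J_N=N$. The angular experiment $\mathcal A_N$ observes only the direction $w=y/|y|$. Its law is angular Gaussian \cite{Tyler} and does not involve $\nu_N$.

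Let $\TV$ denote total variation distance. The deficiency of $(P_u)$ with respect to $(Q_u)$ is $\inf_{\mathsf K}\sup_u\TV(\mathsf KP_u,Q_u)$, the infimum being over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies, and asymptotic equivalence means $\Delta\to0$.

The radial law will enter through its shift modulus
\[
\Omega_N(r)=\sup_{|h|\le r}\TV(\xi,\xi+h).
\]
The triangle inequality and the Cauchy--Schwarz inequality give, respectively,
\begin{equation}
\TV(\xi,\xi+h)\le\Big(1+\frac{|h|}{r}\Big)\Omega_N(r),
\qquad
\Omega_N(r)\le\frac r2\sqrt{J_N}.
\label{eq:modulus}
\end{equation}

\subsection{Toeplitz Estimates}

For real $f$, the eigenvalues of $T_N(f)$ lie between $\min f$ and $\max f$. Hence those of $C_N(u)$ lie in $[e^{-2M},e^{2M}]$. For real $f$ and $g$,
\begin{equation}
\tr\big(T_N(f)T_N(g)\big)=\sum_{|k|<N}(N-|k|)f_kg_k^*,
\qquad
\tr T_N(f)^4\le N\|f\|_4^4 .
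\label{eq:toep}
\end{equation}
The inequality follows by applying Jensen's inequality to each eigenvalue. The identity implies $\|T_N(f)\|_\F^2\le N\|f\|_2^2$.

Let $\widetilde T_N(f)$ be the circulant matrix with symbol $f$, whose eigenvalues are $f(2\pi j/N)$. If $f$ has degree less than $N/2$, counting the corner entries gives
\begin{equation}
\|T_N(f)-\widetilde T_N(f)\|_\F^2=\sum_k|k|\,|f_k|^2 .
\label{eq:corner}
\end{equation}
For $0<s<1$, the sum $\sum_k|k|^{2s}|f_k|^2$ is comparable to $\int_{-\pi}^{\pi}\|f(\cdot+h)-f\|_2^2\,|h|^{-1-2s}dh$. Consequently, for uniformly bounded $f$,
\begin{equation}
\sum_k|k|^{2s}|(e^f)_k|^2\lesssim\sum_k|k|^{2s}|f_k|^2 .
\label{eq:composition}
\end{equation}
We also use repeatedly that $\lambda-1-\log\lambda\asymp(\lambda-1)^2$ on compact subsets of $(0,\infty)$.

\section{Recovery of the Mahalanobis Radius}

To rebuild an elliptical observation from its direction $w$, one needs the number $q_u(w)$. This section shows that it can be estimated far more accurately than $u$ itself.

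\begin{theorem}[Recovery of the radius]
\label{thm:radius}
There is an almost everywhere positive statistic $\widehat q$, satisfying $\widehat q(ty)=t^2\widehat q(y)$ for $t>0$, such that
\[
\boxed{\;\sup_{u\in\Theta}\E_u\Big|\log\frac{\widehat q(y)}{q_u(y)}\Big|\lesssim r_N .\;}
\]
\end{theorem}

The ratio depends only on the direction. We may therefore replace $y$ by $x\sim\mathbb P_u=\CN(0,C)$, where $C=C_N(u)$. We write $q=q_u(x)$.

\subsection{Block Averaging}

\begin{proof}[Proof of Theorem~\ref{thm:radius} for rough classes]
Put $m=m_N$, so that $Nm^{-2s}\asymp\sqrt m$. Divide the $N$ Fourier frequencies into $m$ consecutive blocks of sizes $B_l\in\{\lfloor N/m\rfloor,\lceil N/m\rceil\}$. Then $B_l\ge8$. Let $\Pi_l$ be the corresponding orthogonal projections, and let $\Psi$ be the digamma function. Define
\[
\log\widehat q=\log N+\frac1N\sum_lB_l\big(\log|\Pi_lx|^2-\Psi(B_l)\big),
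\qquad
F=N\log\frac{\widehat q}{N}-(q-N).
\]
The difference $N\log(\widehat q/q)-F=q-N-N\log(q/N)$ is nonnegative and has mean $N(\log N-\Psi(N))\le1$. It suffices to prove $\E|F|\lesssim\sqrt m$.

\textit{Step 1: Approximation of the covariance.}
Let $\sigma_l=\tr(\Pi_lC)/B_l$. Then $D=\sum_l\sigma_l\Pi_l$ is the Frobenius projection of $C$ onto the span of the $\Pi_l$. Let $g$ be the Fourier partial sum of $e^u$ of degree $m$. By \eqref{eq:toep}--\eqref{eq:composition},
\[
\|T_N(e^u)-\widetilde T_N(g)\|_\F^2\lesssim Nm^{-2s}+m^{1-2s}\lesssim Nm^{-2s}.
\]
Replacing the eigenvalues of $\widetilde T_N(g)$ by their block averages causes a squared error of at most
\[
\max_lB_l^2\ \sum_j\Big|g\Big(\frac{2\pi(j+1)}N\Big)-g\Big(\frac{2\pi j}N\Big)\Big|^2
\lesssim\frac N{m^2}\sum_{|k|\le m}k^2|g_k|^2\lesssim Nm^{-2s}.
\]
Since $C$ is a bounded multiple of $T_N(e^u)$, we obtain $\|C-D\|_\F^2\lesssim\sqrt m$.

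\textit{Step 2: The mean.}
Let $C_l$ be the compression of $C$ to block $l$. The variable $|\Pi_lx|^2$ is a $\operatorname{Gamma}(B_l,1)$ variable times an average of the eigenvalues of $C_l$ with uniform Dirichlet weights. Two applications of Jensen's inequality give
\[
\log\det C_l\le B_l\big(\E\log|\Pi_lx|^2-\Psi(B_l)\big)\le B_l\log\sigma_l .
\]
Fischer's inequality $\prod_l\det C_l\ge\det C=1$ now yields $0\le\E F\le\log\det D$. The eigenvalues $\lambda_i$ of $D^{-1}C$ sum to $N$, so
\[
\log\det D=\sum_i(\lambda_i-1-\log\lambda_i)\lesssim\|C-D\|_\F^2\lesssim\sqrt m .
\]

\textit{Step 3: The variance.}
Identifying $\mathbb C^N$ with $\mathbb R^{2N}$, we have
\[
\tfrac12\nabla F=\sum_l\Big(\frac{B_l}{|\Pi_lx|^2}-\frac1{\sigma_l}\Big)\Pi_lx+(D^{-1}-C^{-1})x .
\]
The terms of the sum are orthogonal, with squared norms $(|\Pi_lx|^2-B_l\sigma_l)^2/(\sigma_l^2|\Pi_lx|^2)$. Each has bounded mean, because
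\[
\big\||\Pi_lx|^2-B_l\sigma_l\big\|_{L^4}^2\lesssim B_l,
\qquad
\big\||\Pi_lx|^{-2}\big\|_{L^2}\lesssim B_l^{-1}.
\]
The Gaussian Poincar\'e inequality gives $\Var F\lesssim\E|\nabla F|^2\lesssim m+\|C-D\|_\F^2\lesssim m$.
\end{proof}

\subsection{Comparison with a Periodic Model}

For the rest of this section, $\Theta$ is smooth. Put $n=\lfloor N/2\rfloor$, and let $u^\circ$ be the Fourier partial sum of $u$ over $|k|<n/2$. Define
\[
\widetilde C=\widetilde T_n(e^{u^\circ})\oplus\widetilde T_n(e^{u^\circ}),
\]
with an additional diagonal entry $1$ when $N$ is odd. The values $u^\circ(2\pi j/n)$ sum to zero, so $\det\widetilde C=1$. Write $\widetilde{\mathbb P}_u=\CN(0,\widetilde C)$ and $\widetilde q=x^H\widetilde C^{-1}x$.

\begin{lemma}[Periodic comparison]
\label{lem:periodic}
For each finite $p$, we have $\|q-\widetilde q\|_{L^p(\widetilde{\mathbb P}_u)}\lesssim1$. There is also $p_0>1$, depending only on $\Theta$, with $\|d\mathbb P_u/d\widetilde{\mathbb P}_u\|_{L^{p_0}(\widetilde{\mathbb P}_u)}\lesssim1$.
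\end{lemma}

\begin{proof}
Since $s_0>1/2$, we have $\|u^\circ\|_\infty\le\sum_k|u_k|\lesssim1$. By \eqref{eq:composition}, the function $g=e^{u^\circ}$ satisfies $\sum_k|k|^{2s_0}|g_k|^2\lesssim1$. We pass from $T_N(e^u)$ to $\widetilde C$ by three changes of bounded Frobenius norm.

First, $\|T_N(e^u-g)\|_\F^2\lesssim N\|u-u^\circ\|_2^2\lesssim1$. Second, reducing $T_N(g)$ to two diagonal blocks $T_n(g)$, and the entry $1$ if present, has squared cost $\lesssim1+\sum_k|k||g_k|^2$. Third, let $g^\circ$ be the partial sum of $g$ over $|k|<n/2$. Then $T_n(g-g^\circ)$ and $T_n(g^\circ)-\widetilde T_n(g^\circ)$ have bounded norms by \eqref{eq:toep} and \eqref{eq:corner}, while Cauchy--Schwarz gives
\[
\|\widetilde T_n(g-g^\circ)\|_\F^2
=n\sum_{k\bmod n}\Big|\sum_{l\equiv k,\ |l|\ge n/2}g_l\Big|^2\lesssim n^{1-2s_0}.
\]
Thus $\|T_N(e^u)-\widetilde C\|_\F\lesssim1$. It follows that $|\log\det T_N(e^u)|\lesssim\sqrt N$, and hence $\|C-\widetilde C\|_\F\lesssim1$.

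The eigenvalues $\lambda_i$ of $C^{-1}\widetilde C$ lie in a fixed compact subset of $(0,\infty)$ and have product one. Therefore
\[
0\le\sum_i(\lambda_i-1)\lesssim\sum_i(\lambda_i-1)^2\lesssim1 .
\]
Under $\widetilde{\mathbb P}_u$ we have $q-\widetilde q=\sum_i(\lambda_i-1)E_i$ with independent standard exponential variables $E_i$. This proves the first claim. The likelihood ratio is $e^{\widetilde q-q}$, and its moment of order $p_0$ is $\prod_i(1+p_0(\lambda_i-1))^{-1}$. For $p_0$ close to one, the numbers $1+p_0(\lambda_i-1)$ stay away from zero, and the last display bounds the product.
\end{proof}

\subsection{Cross-Fitted Whitening}
\label{sec:cross}

Let $I^{(1)},I^{(2)}\in\mathbb R^n$ be the periodograms of the two halves of $x$, computed with the unitary Fourier transform. We regard $u^\circ$ as a vector of grid values and apply products, exponentials and logarithms entrywise. Under $\widetilde{\mathbb P}_u$,
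\[
I^{(1)}=e^{u^\circ}E^{(1)},\qquad I^{(2)}=e^{u^\circ}E^{(2)},
\]
where the entries of $E^{(1)},E^{(2)}$ are independent standard exponential variables. Put $\zeta^{(i)}=\log E^{(i)}$. Moments in this subsection are taken under $\widetilde{\mathbb P}_u$.

For a cutoff $1\le m=o(N)$, let $K$ be the orthogonal projection of $\mathbb R^n$ onto the Fourier modes $0<|k|\le m$, and put $\delta=2m/n$. The matrix $K$ is circulant, and
\[
\sum_lK_{jl}=0,\qquad\sum_lK_{jl}^2=\delta,\qquad|K_{jl}|\le\delta .
\]
The constant $\gamma=\E\exp(-(K\zeta^{(1)})_j)=\prod_l\Gamma(1-K_{jl})$ depends on neither $j$ nor $u$. We whiten each half with the smoothed log-periodogram of the other:
\begin{equation}
Y^{(1)}=\frac{I^{(1)}e^{-K\log I^{(2)}}}{\gamma},\qquad
Y^{(2)}=\frac{I^{(2)}e^{-K\log I^{(1)}}}{\gamma},\qquad
\widehat q=\sum_j\big(Y_j^{(1)}+Y_j^{(2)}\big).
\label{eq:qhat}
\end{equation}
These statistics are homogeneous of degree two, since $K$ annihilates constants.

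Set $b=u^\circ-Ku^\circ$ and $W^{(i)}=\gamma^{-1}\exp(-K\zeta^{(i)})$. Then $Y^{(1)}=E^{(1)}e^bW^{(2)}$, and likewise with the indices exchanged. The bias vector satisfies
\begin{equation}
\sum_jb_j=0,\qquad|b|^2\le n\,a_{m+1}^{-2},\qquad\max_j|b_j|\lesssim m^{1/2-s_0}.
\label{eq:bias}
\end{equation}
For fixed real $t$ we have $\sum_l\log\Gamma(1+tK_{jl})=O(\delta)$, because the linear terms cancel. So $\gamma=1+O(\delta)$, and $(K\zeta^{(i)})_j$ has bounded exponential moments of each fixed order. The Marcinkiewicz--Zygmund inequality and Taylor's formula then give, for each fixed $p$,
\begin{equation}
\begin{gathered}
\|(K\zeta^{(i)})_j\|_{L^p}+\|(KE^{(i)})_j\|_{L^p}+\|W_j^{(i)}-1\|_{L^p}\lesssim\sqrt\delta,\\
\|W_j^{(i)}-1+(K\zeta^{(i)})_j\|_{L^p}\lesssim\delta .
\end{gathered}
\label{eq:W}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:radius} for smooth classes]
Take $m=m_N$ in \eqref{eq:qhat}. Maximality in \eqref{eq:mN} gives $a_{m+1}^{-2}\le\sqrt{m+1}/N$, so $|b|^2\lesssim\sqrt m$. Let $F=\widehat q-\sum_j(E^{(1)}_j+E^{(2)}_j)$. By independence and \eqref{eq:bias},
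\[
0\le\E F=2\sum_j(e^{b_j}-1-b_j)\lesssim\sqrt m .
\]
View $F$ as a function of $(\zeta^{(1)},\zeta^{(2)})$. Then
\[
\nabla_{\zeta^{(1)}}F=(Y^{(1)}-E^{(1)})-K(Y^{(2)}-E^{(2)})-KE^{(2)},
\]
and symmetrically for $\zeta^{(2)}$. Since $K$ is a contraction, Minkowski's inequality and \eqref{eq:W} give $\||\nabla F|\|_{L^p}^2\lesssim|b|^2+n\delta\lesssim m$ for $p\ge2$.

The variables $\zeta_j^{(i)}$ have the log-concave density $\exp(t-e^t)$. Every log-concave law on the line satisfies a Poincar\'e inequality \cite{Bobkov}, and its products satisfy it with the same constant. Applying that inequality to $F$ and then to $|F-\E F|^{p/2}$ for $p=4,8,\dots$ gives
\[
\|F-\E F\|_{L^p}\lesssim\||\nabla F|\|_{L^p}\lesssim\sqrt m .
\]
The sum subtracted in $F$ differs from $\widetilde q$ by at most one exponential variable. Lemma~\ref{lem:periodic} therefore yields $\|\widehat q-q\|_{L^p}\lesssim\sqrt m$ for every fixed $p$.

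By the arithmetic--geometric mean inequality, $\gamma\widehat q/(2n)$ is at least the geometric mean of the $E_j^{(i)}$. Hence
\[
\E(2n/\widehat q)^p\le\gamma^p\,\Gamma\big(1-p/(2n)\big)^{2n}\lesssim1 .
\]
Also $\E(N/q)^p\lesssim1$, since $q\gtrsim\widetilde q$. The inequality $|\log(\widehat q/q)|\le|\widehat q-q|\,(1/\widehat q+1/q)$ now shows that $\|\log(\widehat q/q)\|_{L^p}\lesssim r_N$ for every fixed $p$. H\"older's inequality and the second part of Lemma~\ref{lem:periodic} transfer the bound to $\mathbb P_u$.
\end{proof}

\section{Statistical Equivalence with the Gaussian Model}

\subsection{Information Carried by the Radius}

All elliptical experiments contain the same angular experiment, which we use as a common reference. The radius turns out to be negligible exactly when its logarithm cannot resolve shifts of size $r_N$.

\begin{theorem}[Elliptical and angular experiments]
\label{thm:main}
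Uniformly over all radial laws $\nu_N$,
\begin{equation}
\boxed{\;\Omega_N(r_N)^{12}\lesssim\Delta(\mathcal E_N,\mathcal A_N)\lesssim\Omega_N(r_N).\;}
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Since $w$ is a function of $y$, the distance $\Delta=\Delta(\mathcal E_N,\mathcal A_N)$ is the deficiency of $\mathcal A_N$ with respect to $\mathcal E_N$.

\textit{Step 1: The upper bound.}
We have $\log|y|^2=\xi-\log q_u(w)$, with $\xi$ independent of $w$. Given $w$, draw $\xi'\sim\nu_N$ and output $e^{\xi'/2}w/\sqrt{\widehat q(w)}$. Conditionally on $w$, the true and simulated log-energies have laws that differ by the shift $\log(\widehat q(w)/q_u(w))$. The upper bound follows from \eqref{eq:modulus} and Theorem~\ref{thm:radius}.

\textit{Step 2: A prior near white noise.}
Write $m=m_N$ and $r=r_N$. For independent uniform signs $\varepsilon_k$, let
\[
\psi(\omega)=\sqrt{2/m}\,\sum_{k=1}^m\varepsilon_k\cos k\omega .
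\]
Then $\|\psi\|_2=1$ and $\E\|\psi\|_4^4\le12$. Condition the signs on the event $\|\psi\|_4^4\le24$, whose probability is at least $1/2$. On this event, $\|\psi\|_\infty^2\le\sqrt{4m+1}\,\|\psi^2\|_2\le11\sqrt m$.

Let $u=t\psi$, where $t$ is independent and uniform on $[0,t_0]$, with $t_0=\epsilon\sqrt r$. Since $\|u\|_\infty^2\le11\epsilon^2m/N$, we can fix $\epsilon\in(0,1]$ so that $\|u\|_\infty\le\min(M,1/4)$. Since also $r\le a_m^{-2}$, the prior is supported in $\Theta$. Note that
\begin{equation}
Nt_0^4\le N^2t_0^4/m\le1,\qquad N^{-1/2}\lesssim t_0,\qquad t_0\to0 .
\label{eq:t0}
\end{equation}

\textit{Step 3: The directions are hard to distinguish.}
Let $\varsigma$ be the uniform law on the sphere, and let $\ell$ be the density with respect to $\varsigma$ of the law of $w$ averaged over the prior. We claim that
\begin{equation}
\int\ell^2\,d\varsigma\lesssim1 .
\label{eq:chi}
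\end{equation}
The direction is a function of a $\CN(0,T_N(e^u))$ vector, so it suffices to bound the same second moment for the Gaussian mixture relative to $\CN(0,\Id)$. A Gaussian integral shows that this moment is $\E\det(\Id-AA')^{-1}$, where $A=T_N(e^u-1)$ and $A'$ is an independent copy. As $\|A\|_{\mathrm{op}}\le1/2$,
\[
-\log\det(\Id-AA')\le\tr(AA')+\|AA'\|_\F^2,
\qquad
\|AA'\|_\F^2\le(\tr A^4\,\tr A'^4)^{1/2}\lesssim Nt_0^4\le1 .
\]
Write $e^u-1=u+\varrho$, so that $\|\varrho\|_2\lesssim t_0^2$, and put $[f,g]=\tr(T_N(f)T_N(g))$. Then
\[
\tr(AA')=[u,u'+\varrho']+[u',\varrho]+O(1).
\]
For fixed real $f$ and fixed $t$, \eqref{eq:toep} expresses $[u,f]$ as a signed sum whose squared coefficients total at most $t_0^2N^2\|f\|_2^2/m$. Removing the conditioning on the signs costs a factor of at most two. Thus
\[
\E e^{2[u,f]}\le2\exp\big(2t_0^2N^2\|f\|_2^2/m\big),
\]
which is bounded when $\|f\|_2\lesssim t_0$, by \eqref{eq:t0}. Apply this to $[u,u'+\varrho']$ given $u'$, and to $[u',\varrho]$ given $u$. Cauchy--Schwarz then proves \eqref{eq:chi}.

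\textit{Step 4: The energy is shifted on the scale $r$.}
Let $C(t)=C_N(t\psi)$ and $X(t)=v^HC(t)v$, so that $\log|y|^2=\xi+\log X(t)$. Let $\mu$ be the law of $\log X(t)$ when $\psi$, $t$ and $v$ are all random. We claim that there are constants $\alpha,\beta>0$ with
\begin{equation}
\mu\ge\alpha U,\qquad U=\operatorname{Unif}[0,\beta r].
\label{eq:minor}
\end{equation}

Fix $\psi$. The first two derivatives of $T_N(e^{t\psi})$ have Frobenius norms $\lesssim\sqrt N$, because $\|\psi\|_4\lesssim1$. Hence the first two derivatives of $N^{-1}\log\det T_N(e^{t\psi})$ are bounded, and
\[
C(0)=\Id,\qquad C'(0)=T_N(\psi),\qquad\|C''(t)\|_\F\lesssim\sqrt N .
\]
The matrix $T_N(\psi)$ is trace-free, with squared Frobenius norm between $7N/8$ and $N$. For Hermitian $B$,
\[
\E(v^HBv)^2=\frac{\|B\|_\F^2+(\tr B)^2}{N(N+1)}\le\frac{\|B\|_\F^2}{N}.
\]
It follows that $G=|X'(0)|+\int_0^{t_0}|X''(t)|\,dt$, which bounds $|X'|$ on $[0,t_0]$, satisfies $\|G\|_{L^2}\lesssim N^{-1/2}+t_0\lesssim t_0$. In particular, $\|X(t_0)-1\|_{L^2}\lesssim t_0^2$. On the other hand, $\det C(t_0)=1$ gives
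\[
\E X(t_0)-1=\frac{\tr C(t_0)-N-\log\det C(t_0)}{N}\gtrsim\frac{\|C(t_0)-\Id\|_\F^2}{N}\gtrsim t_0^2 .
\]

By the second-moment method and Markov's inequality, there is an event of probability bounded below on which both $X(t_0)-1\gtrsim t_0^2$ and $G\lesssim t_0$. On this event, $t\mapsto\log X(t)$ has Lipschitz constant $\lesssim t_0$, and its range contains an interval $[0,\beta r]$. The image of the uniform law on $[0,t_0]$ therefore dominates a constant multiple of $t_0^{-2}$ times Lebesgue measure on that interval. Averaging proves \eqref{eq:minor}.

\textit{Step 5: A small deficiency forces $\nu_N*\mu$ to be close to $\nu_N$.}
In the coordinates $(w,\log|y|^2)$, the laws under $u=0$ and under the prior are
\[
P=\varsigma(dw)\,\nu_N,\qquad Q=\ell(w)\varsigma(dw)\,(\nu_N*\mu_w).
\]
Here $\mu_w$ is the conditional law of $\log X(t)$ given $w$, so that $\int\mu_w\,\ell\,d\varsigma=\mu$.

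Let $\Aff(P,Q)=\int\sqrt{dP\,dQ}$ be the Hellinger affinity. It does not decrease under a Markov kernel, and it changes by at most $\sqrt{2\eta}$ when one argument moves by $\eta$ in total variation. Applying nearly optimal kernels to $\varsigma$ and $\ell\varsigma$ gives
\[
\int\sqrt\ell\,\big(1-\Aff(\nu_N,\nu_N*\mu_w)\big)\,d\varsigma
=\Aff(\varsigma,\ell\varsigma)-\Aff(P,Q)\le2\sqrt{2\Delta}.
\]
Using convexity, Cauchy--Schwarz, the inequality $\TV^2\le2(1-\Aff)$ and \eqref{eq:chi}, we obtain
\begin{equation}
\TV(\nu_N,\nu_N*\mu)\le\int\TV(\nu_N,\nu_N*\mu_w)\,\ell\,d\varsigma
\lesssim\Big(\int\ell^{3/2}d\varsigma\Big)^{1/2}\Delta^{1/4}\lesssim\Delta^{1/4}.
\label{eq:almost}
\end{equation}

\textit{Step 6: From convolution to shifts.}
By \eqref{eq:minor}, the convolution power $\mu^{*k}$ is a mixture of laws having $U^{*j}$ as a convolution factor, with $j\sim\operatorname{Bin}(k,\alpha)$. For $j\ge1$, the density of $U^{*j}$ is unimodal with maximum $\lesssim(r\sqrt j)^{-1}$. A shift of size at most $r$ therefore changes $\mu^{*k}$ by $\lesssim\E(1+j)^{-1/2}\lesssim k^{-1/2}$ in total variation. The same holds for $\nu_N*\mu^{*k}$. Iterating \eqref{eq:almost} gives
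\[
\Omega_N(r)\lesssim k\Delta^{1/4}+k^{-1/2}\qquad(k\ge1).
\]
Take $k=\lceil\Delta^{-1/6}\rceil$, or let $k\to\infty$ if $\Delta=0$. This gives $\Omega_N(r)\lesssim\Delta^{1/12}$.
\end{proof}

\subsection{Gaussian Equivalence Condition}

Suppose that $m_N=o(N)$. For the Gaussian radial law, \eqref{eq:modulus} and \eqref{eq:main} give
\[
\Delta(\mathcal G_N,\mathcal A_N)\lesssim\sqrt{m_N/N}\to0 .
\]
Equivalence with $\mathcal G_N$ is then the same as equivalence with $\mathcal A_N$. To test sharpness, we use the log-normal radial model of \cite[Section~5.3]{YLY} with a general information level:
\begin{equation}
\xi\sim\mathcal N\Big(\log N-\frac1{2J_N},\ \frac1{J_N}\Big).
\label{eq:lognormal}
\end{equation}
Its shift modulus is $\Omega_N(r)\asymp\min(1,r\sqrt{J_N})$. Theorem~\ref{thm:main} and \eqref{eq:modulus} now give the following.

\begin{corollary}[Radial condition for Gaussian equivalence]
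\label{cor:criterion}
Let $\Theta$ be smooth, or a Sobolev class with $s>1/4$. For every sequence of radial laws,
\[
\boxed{\;\Delta(\mathcal E_N,\mathcal G_N)\to0\quad\Longleftrightarrow\quad\Omega_N\big(\sqrt{m_N}/N\big)\to0 .\;}
\]
In particular, $J_N=o(N^2/m_N)$ is always sufficient. It is also necessary in the model \eqref{eq:lognormal}.
\end{corollary}

Table~\ref{tab:thresholds} lists three cases. Whenever all $a_k$ are finite, $m_N\to\infty$. The model \eqref{eq:lognormal} with $J_N=N^2/m_N$ then has $c_N\to1$, yet stays at a positive Le Cam distance from the Gaussian experiment. The proof shows that the difference is already present when white noise is tested against the prior of Step~2.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Log-spectra & Weights & Order of $m_N$ & Sharp condition\\
\midrule
Fixed degree & $a_k=\infty$ for large $k$ & $1$ & $J_N=o(N^2)$\\
Analytic & $\log a_k$ linear in $k$ & $\log N$ & $J_N=o(N^2/\log N)$\\
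Sobolev, $s>1/4$ & $a_k=k^s/L$ & $N^{2/(4s+1)}$ & $J_N=o(N^{8s/(4s+1)})$\\
\bottomrule
\end{tabular}
\caption{Thresholds for equivalence with the Gaussian experiment.}
\label{tab:thresholds}
\end{table}

\subsection{Common-Scale Gaussian Mixtures}

We next consider windows $y=\sqrt\tau\,x$ of a common-scale mixture, where $x\sim\CN(0,C_N(u))$ and $\tau>0$ is independent of $x$ with a fixed law. These models satisfy $0\le1-c_N\le1/(N+1)$ whatever the smoothness of the spectrum \cite[Section~4.3]{YLY}. Statistical equivalence, in contrast, depends on the smoothness.

\begin{corollary}[Smoothness threshold for mixtures]
Suppose that $\tau$ has a density, as it does for Student's $t$ and K-distributed processes. On $\Theta_s$ with $s>0$,
\[
\boxed{\;\Delta(\mathcal E_N,\mathcal G_N)\to0\quad\Longleftrightarrow\quad s>\tfrac14 .\;}
\]
For $s>1/4$, equivalence holds for every law of $\tau$.
\end{corollary}

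\begin{proof}
The log-radius is the independent sum of $\log\tau$ and the Gaussian log-radius. Its shift modulus is at most that of either summand. For $s>1/4$, the Gaussian summand and Corollary~\ref{cor:criterion} give equivalence.

Let $s=1/4$, so that $r_N\asymp N^{-1/2}$. Continuity of translation in $L^1$, applied to the density of $\log\tau$, gives $\Omega_N(r_N)\to0$. Hence $\Delta(\mathcal E_N,\mathcal A_N)\to0$. By the central limit theorem, the shift modulus of the Gaussian log-radius at $r_N$ is bounded away from zero. So is $\Delta(\mathcal G_N,\mathcal A_N)$, by \eqref{eq:main}, and the triangle inequality rules out equivalence. For $s<1/4$, use $\Theta_{1/4}\subset\Theta_s$.
\end{proof}

\section{Minimax Estimation in the Spectral-Shape Distance}

\subsection{A Risk Independent of the Radial Law}

In the model \eqref{eq:lognormal} with $J_N=\kappa N^2$, the shape information is asymptotically that of a Gaussian window of length $(1+\kappa)N$. This would suggest a reduction of the minimax risk on $\Theta_s$ by the factor $(1+\kappa)^{-2s/(2s+1)}$. We show that no reduction occurs, even for a deterministic radius.

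\begin{theorem}[Universal minimax risk]
\label{thm:pinsker}
Let $s>1/2$. For every sequence of radial laws,
\[
\boxed{\;
\inf_{\widehat u}\sup_{u\in\Theta_s}\E_u\|\widehat u(y)-u\|_2^2\ \sim\ \mathcal R_N
:=\big((2s+1)L^2\big)^{\frac1{2s+1}}\Big(\frac{2s}{(s+1)N}\Big)^{\frac{2s}{2s+1}} .\;}
\]
The risk is attained asymptotically by an estimator that depends only on $y/|y|$ and does not use $\nu_N$.
\end{theorem}

\begin{proof}
We use Pinsker's cutoff and weights \cite{Pinsker},
\[
m_*=\Big(\frac{(s+1)(2s+1)L^2N}{2s}\Big)^{\frac1{2s+1}},
\qquad
\lambda_k=\big(1-(|k|/m_*)^s\big)_+ .
\]
Riemann sums over $k\ne0$ give
\begin{equation}
\frac1N\sum_k\lambda_k\sim\frac{L^2}{m_*^{2s}}+\frac1N\sum_k\lambda_k^2\sim\mathcal R_N,
\qquad
\frac1N\sum_k|k|^s(m_*^s-|k|^s)_+\sim L^2 .
\label{eq:riemann}
\end{equation}
Steps 1--3 prove the lower bound, and Step 4 proves the upper bound.

\textit{Step 1: The prior.}
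Fix $\eta\in(0,1)$ and put $m_\eta=(1-\eta)m_*$. List the functions $\sqrt2\cos k\omega$ and $\sqrt2\sin k\omega$ with $1\le k\le(1-\eta)m_\eta$ as $\phi_1,\dots,\phi_d$, with frequencies $k_i$. Thus $d\asymp m_*\to\infty$. Set
\[
\sigma_i^2=N^{-1}\big((m_\eta/k_i)^s-1\big)\gtrsim N^{-1}.
\]
Choose a smooth compactly supported density with second moment one and Fisher information at most $1+\eta$. A smooth truncation of the normal density, suitably rescaled, will do. Let $u=\sum_i\theta_i\phi_i$, where the $\theta_i/\sigma_i$ are independent with this density. Write $\varpi$ for the density of $\theta$ and $p=\nabla\log\varpi$. Then $\E p_i^2\le(1+\eta)\sigma_i^{-2}\lesssim N$.

On the support of $\varpi$, the assumption $s>1/2$ gives
\[
\|u\|_\infty\lesssim\sum_i\sigma_i\lesssim N^{-1/2}m_*^{\max(1,s/2)}\log m_*\to0 .
\]
By \eqref{eq:riemann}, the sum $\sum_ik_i^{2s}\theta_i^2$ has mean at most $(1+o(1))(1-\eta)^{2s+1}L^2$. Its terms are $O(1/d)$. Hoeffding's inequality shows that the probability of $u\notin\Theta_s$ is exponentially small in $d$. By projection, we may restrict attention to estimators with $\|\widehat u\|_2\le M$. Their maximal risk is then at least their Bayes risk minus $o(\mathcal R_N)$.

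\textit{Step 2: Integration along the level sets of the radius.}
Let $x\sim\CN(0,C_N(u))$ and $q=q_u(x)$. With an independent $\xi\sim\nu_N$, the vector $e^{\xi/2}x/\sqrt q$ has the law of $y$. After conditioning on $\xi$, it suffices to bound the Bayes risk of bounded estimators $\widehat\theta_i(x,q)$ that see both $x$ and the true value of $q$.

The joint density of $(\theta,x)$ is $\pi^{-N}e^{-q}\varpi(\theta)$, because $\det C_N(u)=1$. For fixed $x$, let $g$ and $H$ be the gradient and Hessian of $q$ with respect to $\theta$. For a fixed index $i$, with coordinate vector $\mathbf e_i$, define
\[
V=|g|^2\mathbf e_i-g_i\,g,
\qquad
Z=\frac{\dv(\varpi V)}{\varpi}=(Hg)_i-g_i\tr H+|g|^2p_i-g_i\,(g\cdot p).
\]
Since $V\cdot g=0$, integration by parts gives $\int f(q)\dv(\varpi V)\,d\theta=0$ for every smooth $f$. The image of the finite signed measure $\dv(\varpi V)\,d\theta$ under $q$ is therefore zero, so the identity holds for every bounded measurable $f$. Hence $\E[\widehat\theta_iZ]=0$. A second integration by parts gives $\E[\theta_iZ]=-\E V_i$. By Cauchy--Schwarz,
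\begin{equation}
\E(\widehat\theta_i-\theta_i)^2\ge\frac{\big(\E[\,|g|^2-g_i^2\,]\big)^2}{\E Z^2}.
\label{eq:vantrees}
\end{equation}

\textit{Step 3: Evaluation of the bound.}
We first condition on $\theta$. All estimates are uniform in $i$ and on the support of $\varpi$. Differentiating $\int e^{-q}dx=\pi^N$ shows that $\E_\theta g=0$ and $\E_\theta H=\E_\theta gg^{\mathsf T}=:\mathcal I$.

For $h\in\mathbb R^d$, put $f=\sum_jh_j\phi_j$ and $B=T_N(e^u)^{-1/2}T_N(e^uf)T_N(e^u)^{-1/2}$. Then
\[
h^{\mathsf T}\mathcal Ih=\Big\|B-\frac{\tr B}{N}\Id\Big\|_\F^2,
\qquad
\|B-T_N(f)\|_\F\lesssim\|u\|_\infty\sqrt N\,|h| .
\]
The matrix $T_N(f)$ is trace-free, with squared Frobenius norm between $(N-m_*)|h|^2$ and $N|h|^2$. Thus $\|\mathcal I-N\,\Id\|_{\mathrm{op}}=o(N)$.

The $\phi_j$ are uniformly bounded. Each $g_j$ and $H_{jl}$ is therefore a Hermitian form in a standard Gaussian vector, with a matrix of bounded operator norm. Their joint cumulants of any fixed order are $O(N)$. It follows that
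\[
\|g_j\|_{L^4}+\|H_{jl}-\mathcal I_{jl}\|_{L^4}\lesssim\sqrt N,
\qquad
\Var_\theta|g|^2=2\|\mathcal I\|_\F^2+O(d^2N)=o(d^2N^2).
\]
Equivalence of moments for Gaussian quadratic forms also gives $\|g\cdot p\|_{L^4}\lesssim\sqrt N|p|$.

Now average over $\theta$. In $L^2$ of the joint law,
\begin{align*}
(Hg)_i&=O(N^{3/2}+dN), & g_i(\tr H-dN)&=o(dN^{3/2}),\\
g_i\,(g\cdot p)&=O(\sqrt d\,N^{3/2}), & (|g|^2-dN)p_i&=o(dN^{3/2}).
\end{align*}
Consequently $Z=dN(p_i-g_i)+o(dN^{3/2})$ in $L^2$, while $\E[\,|g|^2-g_i^2\,]\sim dN$. Since $\E[p_ig_i]=0$, \eqref{eq:vantrees} becomes
\[
\E(\widehat\theta_i-\theta_i)^2\ge\frac{1-o(1)}{(1+\eta)(N+\sigma_i^{-2})}
=\frac{1-o(1)}{(1+\eta)N}\big(1-(k_i/m_\eta)^s\big).
\]
Sum over $i$, let $N\to\infty$, and then let $\eta\to0$. By \eqref{eq:riemann}, this proves the lower bound.

\textit{Step 4: A scale-invariant efficient estimator.}
Use the construction of Section~\ref{sec:cross} with $m=\lfloor m_*\rfloor$. Then $\delta\asymp\mathcal R_N$, $|b|^2/n\lesssim\delta$ and $\max_j|b_j|\to0$. Identify vectors in the range of $K$ with trigonometric polynomials, so that $\|\cdot\|_2=|\cdot|/\sqrt n$. Define the scale-invariant statistics
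\[
\widetilde u=\tfrac12K\big(\log I^{(1)}+\log I^{(2)}\big),
\qquad
z=\widetilde u+\frac n{\widehat q}\,K\big(Y^{(1)}+Y^{(2)}\big).
\]
We work first under $\widetilde{\mathbb P}_u$, with stochastic orders uniform in $u$. By \eqref{eq:W},
\[
Y^{(1)}=E^{(1)}+b-K\zeta^{(2)}+(E^{(1)}-1)(e^bW^{(2)}-1)+\rho,
\qquad
\|\rho_j\|_{L^2}\lesssim b_j^2+\delta .
\]
Here $Kb=0$ and $\E\|K\rho\|_2^2=o(\delta)$. Given $\zeta^{(2)}$, the product term has independent centered entries. Its image under $K$ therefore has mean squared norm $\lesssim\delta(|b|^2/n+\delta)=o(\delta)$. The same expansion holds for $Y^{(2)}$, and $\widehat q/(2n)\to1$ in probability. The terms $K\zeta^{(i)}$ cancel against the noise in $\widetilde u$, leaving
\[
\big\|z-Ku^\circ-\tfrac12K(E^{(1)}+E^{(2)})\big\|_2^2=o_P(\delta).
\]

Let $\Lambda$ multiply the $k$th Fourier coefficient by $\lambda_k$. The squared bias $\|\Lambda Ku^\circ-u\|_2^2$ is at most $L^2m_*^{-2s}$. The squared norm of $\frac12\Lambda K(E^{(1)}+E^{(2)})$ has mean $(2n)^{-1}\sum_k\lambda_k^2$ and variance $O(m/n^2)=o(\delta^2)$. The cross term is centered, with variance $O(\delta/n)=o(\delta^2)$. Thus \eqref{eq:riemann} gives
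\[
\|\Lambda z-u\|_2^2\le(1+o_P(1))\,\mathcal R_N .
\]

The same variance calculation provides a constant $A_0$ such that $\|\widetilde u-u\|_2^2\le A_0\delta$ with probability tending to one. By \eqref{eq:W}, every moment of $\|\widetilde u-u\|_2^2/\delta$ is bounded. Let $\widehat u$ be the projection of $\Lambda z$ onto the $L^2$ ball of radius $\sqrt{A_0\delta}$ centered at $\widetilde u$. When the ball contains $u$, this projection does not increase the error. In every case, $\|\widehat u-u\|_2\le\|\widetilde u-u\|_2+\sqrt{A_0\delta}$.

Therefore $(\|\widehat u-u\|_2^2/\mathcal R_N-1)_+$ tends to zero in probability and has bounded moments of every order. It tends to zero in $L^p(\widetilde{\mathbb P}_u)$ for every finite $p$, and hence in $L^1(\mathbb P_u)$ by Lemma~\ref{lem:periodic}. Finally, $\widehat u$ depends only on the direction, so its risk is the same under every radial law.
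\end{proof}

\subsection{Discussion and Scope}

These results are consistent with those of \cite{YLY}, which concern Fisher information. Theorem~\ref{thm:pinsker} gives the centered $L^2$ geometry a statistical role with no radial condition: the minimax risk is always the one corresponding to the coefficient one. It also holds when the radial law or the global scale is unknown, since the lower bound treats them as known and the estimator uses neither.

The exact criterion in Corollary~\ref{cor:criterion} cannot be expressed through $J_N$ alone, because a perturbation of $\nu_N$ that is negligible in total variation can make $J_N$ arbitrarily large. The two bounds in \eqref{eq:main} determine when the Le Cam distance vanishes, but not its exact order, and we do not claim that the exponent $12$ is optimal. For $s\le1/4$, we have not characterized all radial laws equivalent to the Gaussian one.

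\section{Conclusion}

For a single elliptical window, recovery of the Gaussian metric, of the Gaussian experiment and of the Gaussian minimax risk require different conditions. The metric is recovered when $J_N=o(N^2)$. The experiment is recovered exactly when the log-radius is asymptotically insensitive to shifts of size $\sqrt{m_N}/N$, which lowers the sharp Fisher-information threshold to $N^2/m_N$. On Sobolev classes with $s>1/2$, the minimax risk in the spectral-shape distance is recovered for every radial law.

\end{document}
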